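\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Jf}{\mathfrak{I}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\He}{He}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A direct proof of static output feedback stabilization conditions for uncertain rational systems with input saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves Lima, Madeira, Viana and Oliveira gave matrix inequalities whose feasibility guarantees that a static output feedback stabilizes an uncertain rational system with saturating inputs, together with an ellipsoidal estimate of the region of attraction. The system is assumed to have a well-posed differential algebraic representation on a polytope of states and parameters. This paper gives a shorter, self-contained proof of their theorem under the same hypotheses. The matrix inequality that they use for a set inclusion is evaluated at the saturated input. The result is one scalar inequality, which yields both the inclusion and the decrease of the Lyapunov function. No sector lemma, Schur complement, congruence transformation or Finsler's lemma is needed. For initial states in the interior of the ellipsoid, the proof also bounds the time integral of the part of the command that the actuators cut off.
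\end{abstract}

\section{Introduction}

Every actuator has a limited range, and a feedback that stabilizes a plant near an equilibrium may fail once this range is exceeded. A design for a saturated loop should therefore come with a set of initial states from which convergence is guaranteed \cite{Tarbouriech2011}. When the plant is also nonlinear and uncertain, the conditions that certify such a set involve many multipliers, and it is useful to know how little is needed to justify them.

For rational plants, these conditions are commonly written as linear matrix inequalities (LMIs) by means of a differential algebraic representation. Regions of attraction under saturation were estimated in this way in \cite{Coutinho2010}. State feedback was then designed for one input in \cite{Oliveira2012}, and for several inputs and uncertain parameters in \cite{Azizi2018}. Static output feedback (SOF) was treated by Alves Lima, Madeira, Viana and Oliveira \cite{Lima2021}. They built on the dissipativity conditions of \cite{Madeira2021}, whose linear counterpart appears in \cite{Peaucelle2005}. Their main result, \cite[Theorem~1]{Lima2021}, is the subject of this paper.

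The proof in \cite{Lima2021}, which is the only one we know, has two stages. In the first, a completion of squares, a congruence transformation and a Schur complement show that an ellipsoid lies in an auxiliary set. In the second, the generalized sector condition of \cite{Gomes2005} is invoked on that set and combined with a dissipation inequality and two applications of Finsler's lemma \cite{Oliveira2001}. Proving an inclusion in order to activate a sector condition is the standard method \cite{Tarbouriech2011}, and it is still the one followed in recent work on state-dependent models \cite{Li2025} and neural network controllers \cite{Loko2026}.

In this paper, we show that the first stage and the sector lemma can be replaced together by one substitution. The inclusion LMI of \cite{Lima2021} has the entry $2W_{(i,i)}-\bar u_i^{-2}$ in its corner. When actuator $i$ saturates, we evaluate this LMI at a vector whose last coordinate is minus the actuator output. The term $\bar u_i^{-2}$ then contributes a constant, and the terms in $W$ and in the auxiliary gains are exactly those needed to estimate the derivative of the Lyapunov function $V$. Under the hypotheses of the theorem, this gives
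\[
\dot V\le -x^\T Nx-\mu\,(1-V)
\]
on the whole state polytope, where $N\succ0$ and $\mu\ge0$ is the relative amount by which the commands exceed their bounds. The theorem follows, including for initial states on the boundary of the ellipsoid. For interior initial states, the last term gives an integral bound on $\mu$.

The theorem, its Lyapunov function and the expansion of its main matrix are due to \cite{Lima2021}. The product of the deadzone with an auxiliary feedback, which is built into that matrix, comes from \cite{Gomes2005}. Certifying decrease on a level set through a nonnegative multiple of $1-V$ is the generalized S-procedure, familiar from sum-of-squares methods \cite{Tan2008}. Our contribution is the substitution above, which shows that the deadzone itself supplies such a multiplier.

Section~\ref{sec:pb} describes the system, and Section~\ref{sec:pre} records two elementary facts. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} contains an example that can be checked by hand, and Section~\ref{sec:con} concludes.

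\textbf{Notation.} We write $\mathbb S_n^+$ for the symmetric positive definite matrices of order $n$, and $\He\{A\}=A+A^\T$. Blocks determined by symmetry are marked $\star$, and $A_{(i)}$ is row $i$ of $A$. For a symmetric matrix $M$, we write $M[\xi_1,\dots,\xi_k]=\xi^\T M\xi$, where $\xi$ is the column obtained by stacking $\xi_1,\dots,\xi_k$.

\section{Problem formulation}\label{sec:pb}

\subsection{System description}

The setting is that of \cite{Lima2021}. The closed loop is
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x=f(x,\delta)+g(x,\delta)u,\qquad y=h(x,\delta),\\
u=\sat(v),\qquad v=Ky,
\end{cases}
\end{equation}
with $x\in\R^n$, $y\in\R^p$ and $u,v\in\R^m$. The saturation clips each $v_i$ to $[-\bar u_i,\bar u_i]$, where $\bar u_i>0$. The uncertainty $\delta(\cdot)$ is a measurable function with values in a polytope $\D\subset\R^l$. The states of interest form a polytope
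\[
\X=\{x\in\R^n:\ a_k^\T x\le1,\ k=1,\dots,n_{xe}\}.
\]
The functions $f,g,h$ are rational with no poles on $\X\times\D$, and $f(0,\delta)=0$, $h(0,\delta)=0$. Hence the closed-loop field
\[
F(x,\delta)=f(x,\delta)+g(x,\delta)\sat(Kh(x,\delta))
\]
is locally Lipschitz on a neighborhood of $\X\times\D$. Solutions are absolutely continuous. They exist locally, are unique, and can be continued while they remain in a compact subset of the domain of $F$ \cite[Sec.~I.5]{Hale1980}.

\subsection{Differential algebraic representation}

On $\X\times\D$, the plant is assumed to be represented by
\begin{equation}\label{eq:dar}
\begin{cases}
f+gu=A_1x+A_2\pi+A_3u,\\
0=\Upsilon_1x+\Upsilon_2\pi+\Upsilon_3u,\\
h=C_1x+C_2\pi,
\end{cases}
\end{equation}
where $\pi=\pi(x,u,\delta)\in\R^{n_\pi}$. The matrices $A_j$ and $\Upsilon_j$ are affine in $(x,\delta)$, $\Upsilon_2$ is invertible on $\X\times\D$, and $C_1,C_2$ are constant. The first $n_{\pi_x}$ entries of $\pi$ form a vector $\pi_x$ that depends only on $x$ and satisfies
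\begin{equation}\label{eq:sigma}
\Sigma_1x+\Sigma_2\pi_x=0,
\end{equation}
with $\Sigma_1\in\R^{n_{\pi_x}\times n}$ and $\Sigma_2\in\R^{n_{\pi_x}\times n_{\pi_x}}$ affine in $(x,\delta)$. The case $n_{\pi_x}=0$ is allowed, and the corresponding blocks below are then absent.

\subsection{Problem statement}

\begin{problem}\label{prob}
Certify, from the matrices in \eqref{eq:dar}--\eqref{eq:sigma}, that a gain $K$ makes the origin of \eqref{eq:sys} asymptotically stable for every admissible $\delta(\cdot)$, with the ellipsoid
\[
\varepsilon(P,1)=\{x\in\R^n:\ x^\T Px\le1\}
\]
contained in the region of attraction.
\end{problem}

\section{Theoretical preliminaries}\label{sec:pre}

\subsection{Vertex conditions}

A symmetric matrix that is affine in $(x,\delta)$ is, at each point of $\X\times\D$, a convex combination of its values at the vertices. A matrix inequality that it satisfies at the vertices therefore holds on all of $\X\times\D$.

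\subsection{Deadzone nonlinearity}

Clipping preserves the sign of $v_i$, and it changes $v_i$ only when the output is at a bound. Thus, with $\mu_i=|v_i-u_i|/\bar u_i\ge0$,
\begin{equation}\label{eq:dz}
v_i-u_i=\mu_iu_i,\qquad \mu_i=0\ \text{ unless }\ u_i=\pm\bar u_i .
\end{equation}
We put $\mu=\mu_1+\dots+\mu_m$.

\section{Main results}\label{sec:main}

The solution of Problem~\ref{prob} given in \cite[Theorem~1]{Lima2021} is the following. The hypotheses are unchanged, and the stability conclusion is stated with an explicit rate.

\begin{thm}\label{thm}
In the setting of Section~\ref{sec:pb}, let $P,N\in\mathbb S_n^+$, $R\in\mathbb S_m^+$, $W=\operatorname{diag}(w_1,\dots,w_m)\in\mathbb S_m^+$, $Q=Q^\T\in\R^{p\times p}$, $S\in\R^{p\times m}$, $\Jf\in\R^{(n+n_\pi+2m)\times n_\pi}$, $L_s\in\R^{(p+m)\times m}$ and $Z\in\R^{n_{\pi_x}\times n_{\pi_x}}$ be constant. Let $\bar G\in\R^{m\times n}$ and $\bar G_\pi\in\R^{m\times n_{\pi_x}}$ be affine in $(x,\delta)$. Put $\Gamma=[\,\Upsilon_1\ \ \Upsilon_2\ \ \Upsilon_3\ \ \Upsilon_3\,]$ and
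{\footnotesize
\[
\setlength{\arraycolsep}{2.5pt}
\Phi=\begin{bmatrix}
\He\{PA_1\}+N-C_1^\T QC_1&\star&\star&\star\\
A_2^\T P-C_2^\T QC_1&-C_2^\T QC_2&\star&\star\\
A_3^\T P-S^\T C_1&-S^\T C_2&-R&\star\\
A_3^\T P+\bar G&[\,\bar G_\pi\ \ 0\,]&-W&-2W
\end{bmatrix}.
\]}%
Suppose that, at every vertex of $\X\times\D$ and for all $i=1,\dots,m$ and $k=1,\dots,n_{xe}$,
\begin{align}
\Psi&:=\Phi+\He\{\Jf\Gamma\}\prec0,\label{eq:Psi}\\
\Theta_i&:=\begin{bmatrix}
P&\Sigma_1^\T Z^\T&\bar G_{(i)}^\T\\
\star&\He\{Z\Sigma_2\}&\bar G_{\pi(i)}^\T\\
\star&\star&2w_i-\bar u_i^{-2}
\end{bmatrix}\succeq0,\label{eq:Theta}\\
\Omega&:=\begin{bmatrix}Q&S\\S^\T&R\end{bmatrix}
+\He\{L_s[\,S^\T\ \ R\,]\}\prec0,\label{eq:Omega}\\
\Lambda_k&:=\begin{bmatrix}P&a_k\\a_k^\T&1\end{bmatrix}\succeq0.\label{eq:Lambda}
\end{align}
Set $K=-R^{-1}S^\T$, $V=x^\T Px$ and $b=\bar Gx+\bar G_\pi\pi_x$. Then:
\begin{enumerate}
\item[(i)] For every $\delta\in\D$, $\varepsilon(P,1)\subset\mathcal H=\X\cap\mathcal L(\bar u)$, where
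\[
\mathcal L(\bar u)=\{x:\ |(W^{-1}b)_i|\le\bar u_i,\ i=1,\dots,m\}.
\]
\item[(ii)] The origin of \eqref{eq:sys} is asymptotically stable, and $\varepsilon(P,1)$ lies in its region of attraction for every admissible $\delta(\cdot)$. More precisely, if $\alpha>0$ and $\alpha P\prec N$, each solution with $x(0)\in\varepsilon(P,1)$ satisfies $V(x(t))\le e^{-\alpha t}V(x(0))$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\Psi$ and $\Theta_i$ are affine in $(x,\delta)$, \eqref{eq:Psi} and \eqref{eq:Theta} hold on $\X\times\D$.

\emph{Inclusions.} From $0\le\Lambda_k[x,-1]=V-2a_k^\T x+1$ we get $\varepsilon(P,1)\subset\X$. For $(x,\delta)\in\X\times\D$ and $s=\pm\bar u_i$, the terms in $Z$ vanish by \eqref{eq:sigma}, and
\[
0\le\Theta_i[x,\pi_x,-s]=V-2sb_i+2w_is^2-1.
\]
That is,
\begin{equation}\label{eq:key}
2s\,(w_is-b_i)\ge1-V\qquad\text{for } s=\pm\bar u_i .
\end{equation}
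If $V\le1$, the two signs give $|b_i|\le w_i\bar u_i$, which proves (i).

\emph{Decrease.} At $(x,\delta)\in\X\times\D$, take $y,v,u,\pi$ from \eqref{eq:sys}--\eqref{eq:dar}. Write $\dot V=2x^\T PF(x,\delta)$ and $r=y^\T Qy+2y^\T Sv+v^\T Rv$. The terms in $\Jf$ and $L_s$ vanish in the next two lines, because $\Upsilon_1x+\Upsilon_2\pi+\Upsilon_3u=0$ and $S^\T y+Rv=0$:
\begin{align*}
\Psi[x,\pi,v,u-v]&=\dot V+x^\T Nx-r+2(v-u)^\T(Wu-b),\\
\Omega[y,v]&=r .
\end{align*}
Both are nonpositive. Add them, and use \eqref{eq:dz} and then \eqref{eq:key} with $s=u_i$ for each $i$ with $\mu_i>0$:
\begin{equation}\label{eq:dec}
\dot V+x^\T Nx\le-\sum_{i=1}^m2\mu_iu_i(w_iu_i-b_i)\le-\mu\,(1-V).
\end{equation}

\emph{Trajectories.} By \eqref{eq:dec}, $\dot V+\alpha V\le0$ on $\varepsilon(P,1)\times\D$, strictly so on the compact set $\{V=1\}\times\D$. By continuity, there is $c>1$ such that $F$ is defined and $\dot V+\alpha V\le0$ on $\{V\le c\}\times\D$. A solution starting in $\varepsilon(P,1)$ thus satisfies $V(x(t))\le e^{-\alpha t}V(x(0))\le1$ for as long as $V\le c$. It never reaches the level $c$, so it exists and obeys this bound for all $t\ge0$. This proves (ii).
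\end{proof}

\begin{remark}
The decrease argument amounts to the single identity
\begin{multline*}
\dot V+x^\T Nx+\mu(1-V)\\
=\Psi[x,\pi,v,u-v]+\Omega[y,v]-\sum_{i=1}^m\mu_i\,\Theta_i[x,\pi_x,-u_i],
\end{multline*}
in which every term on the right is nonpositive. It involves neither $\mathcal L(\bar u)$ nor $W^{-1}$. The inclusion in $\mathcal L(\bar u)$, on which the stability argument of \cite{Lima2021} rests, is here only a by-product of \eqref{eq:key}. The evaluations of $\Psi$ and $\Omega$ are the computations behind the two uses of Finsler's lemma in \cite{Lima2021}, so the shortcut lies in \eqref{eq:key} and its use in \eqref{eq:dec}.
\end{remark}

\begin{remark}
The proof in \cite{Lima2021} also notes that $V$ decreases on all of $\mathcal H$. This follows from the first inequality in \eqref{eq:dec}, since each summand is nonnegative on $\mathcal L(\bar u)$. Moreover, \eqref{eq:Omega} was used only to get $r\le0$, and $r=y^\T(Q-SR^{-1}S^\T)y$ when $v=Ky$. The proof therefore also covers the alternative test $Q-SR^{-1}S^\T\preceq0$ used in \cite[Algorithm~1]{Lima2021}.
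\end{remark}

Keeping the last term of \eqref{eq:dec} bounds the total amount of clipping along a trajectory.

\begin{cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, each solution with $V(x(0))<1$ satisfies
\[
\sum_{i=1}^m\int_0^\infty\frac{|v_i-\sat(v)_i|}{\bar u_i}\,dt\le\ln\frac1{1-V(x(0))}.
\]
\end{cor}

\begin{proof}
By (ii), $V<1$ along the solution. By \eqref{eq:dec}, $\mu\le\frac{d}{dt}\ln(1-V)$ almost everywhere. Integrate over $[0,T]$, use $\ln(1-V(x(T)))\le0$, and let $T\to\infty$.
\end{proof}

\section{Illustrative example}\label{sec:ex}

Consider the scalar plant
\[
\dot x=\frac{\delta x^2}{2+x}+\sat(v),\qquad y=x,
\]
with $\bar u=1$, $\X=[-1,1]$ and $\D=[-\frac12,\frac12]$. For $\pi=\pi_x=x^2/(2+x)$, relations \eqref{eq:dar}--\eqref{eq:sigma} hold with $A_1=C_2=\Upsilon_3=0$, $A_2=\delta$, $A_3=C_1=1$, $\Upsilon_1=\Sigma_1=x$ and $\Upsilon_2=\Sigma_2=-(2+x)$. Choose
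\begin{gather*}
P=R=W=1,\quad S=2,\quad Q=\tfrac72,\quad N=\tfrac14,\quad \bar G=-1,\\
\bar G_\pi=Z=0,\quad \Jf=[\,0\ \ \tfrac12\ \ 0\ \ 0\,]^\T,\quad L_s=-[\,2\ \ 1\,]^\T .
\end{gather*}
With $q=\delta+x/2\in[-1,1]$, we have
\begin{align*}
-\Psi[\xi]&=(\tfrac54-q^2)\xi_1^2+(\xi_2-q\xi_1)^2+(1+x)\xi_2^2\\
&\quad+\tfrac12(2\xi_1+\xi_3)^2+\tfrac12(\xi_3+2\xi_4)^2,\\
-\Omega[\xi]&=\tfrac12\xi_1^2+(2\xi_1+\xi_2)^2,\\
\Theta_1[\xi]&=(\xi_1-\xi_3)^2,\qquad \Lambda_k[\xi]=(\xi_1\pm\xi_2)^2 .
\end{align*}
Hence \eqref{eq:Psi}--\eqref{eq:Lambda} hold, and $K=-2$ stabilizes the plant from every point of $\varepsilon(P,1)=\X$. The ellipsoid touches the boundary of $\X$, a case covered by the last step of the proof.

The actuator saturates for $|x|>\frac12$. There, \eqref{eq:key} with $s=u$ reads $2-2|x|\ge1-x^2$. For $|x(0)|<1$, Corollary~\ref{cor} gives
\[
\int_0^\infty\max\{2|x(t)|-1,0\}\,dt\le-\ln\bigl(1-x(0)^2\bigr).
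\]

\section{Conclusion}\label{sec:con}

The SOF stabilization theorem of \cite{Lima2021} was proved under its original hypotheses by evaluating each of its matrix inequalities at an explicit vector. Evaluating the inclusion LMI at the saturated input replaces both the matrix manipulations of the original proof and its appeal to the sector lemma. It also yields an integral bound on the deadzone for initial states in the interior of the ellipsoid. Since the conditions themselves are unchanged, the design algorithms of \cite{Lima2021} apply as they stand.

\end{document}
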